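# How much noise does coherence remove? Sharp rates for correcting belief assessments with independent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incoherent belief assessment can be corrected by projecting it onto the coherent ones, and this lowers its Brier penalty however uncertainty is resolved. We ask how large the gain is when incoherence is caused by noise. Suppose that a belief function on $m$ states is reported on all $n=2^m$ events, by independent and unbiased values in $[0,1]$. The expected excess penalty of the report can be of order $n$. We prove that, after the Brier correction, its worst-case order is exactly $n^{\kappa}(\log n)^{\gamma}$, and that no procedure achieves a smaller order. The exponents $\kappa\approx0.429$ and $\gamma\approx0.10$ are defined by a variational problem on $2\times2$ matrices. For probability and necessity measures, corrected inside their own classes, the orders are $\log n$ and $\log n\log\log n$. If they are corrected only as belief functions, the first order is unchanged, while the second becomes $n^{\log_2(4-2\sqrt2)}\log n$. Finally, for every bounded, continuous, strictly proper scoring rule that is not an affine transform of Brier's, the Bregman correction leaves a worst-case excess Brier penalty of order $n$.

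**Keywords:** Coherence · Belief function · Penalty criterion · Correction · Minimax rate

## 1 Introduction

De Finetti's penalty criterion [7] both detects and repairs incoherence. If a probability assessment is incoherent, its Euclidean projection onto the coherent assessments has a smaller quadratic penalty in every state of the world. The same holds for other proper scoring rules, once the distance is replaced by a Bregman divergence [19]. Such projections have been used to correct and to aggregate the judgements of experts (see, e.g., [11, 17]).

In Dempster-Shafer theory [22], the role of the states is taken by the non-impossible events, according to Jaffray's principle of partially resolving uncertainty [12]. Penalty arguments for non-classical truth values are given in [25], while the approximation of lower probabilities by belief functions is studied in [15]. Petturiti and Vantaggi [18] prove that the consistency, betting and penalty notions of coherence agree for partial belief assessments. They also attach three corrections to an incoherent assessment, lying in the classes of belief functions, probability measures and necessity measures, and they observe that the result depends on the scoring rule.

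These results say that the correction is an improvement, but not how large an improvement. The question has a definite meaning when an agent holds coherent beliefs and reports them with independent random errors. For probabilities on $m$ states the answer is easy: additivity confines the $n=2^m$ values to a space of dimension $m$, so the projection discards almost all of the error. Belief functions, instead, obey no linear equation besides normalization. Whatever the correction gains must come from inequalities.

We show that the inequalities do most of the work. The expected excess Brier penalty, which can be of order $n$ before the correction, has worst-case order $n^\kappa(\log n)^\gamma$ after it, where $\kappa\approx0.429$ and $\gamma\approx0.10$. The upper bound holds for every family of events with at most $m$ atoms. On the whole algebra, no procedure improves it by more than a constant factor. We also determine the order when each value is an average of about $n^\alpha$ independent reports, for every fixed $\alpha\in[0,2)$. Complete monotonicity is essential here, since monotonicity of order $o(m)$ allows no saving of a power of $n$.

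We then compare the three corrections. Treating a probabilistic agent as a Dempster-Shafer agent costs only a constant factor in the worst case, whereas for a consonant agent it costs a power of $n$. We also prove that Brier's rule is essentially the only bounded proper scoring rule whose correction removes all but a vanishing fraction of the error.

The closest earlier work belongs to statistics. Belief functions are entirely monotone functions on $\{0,1\}^m$. For such functions on a grid of $n$ points in a *fixed* dimension, Fang, Guntuboyina and Sen [8] obtain a total squared error of order $n^{1/3}$, up to constants and powers of $\log n$ that depend on the dimension. Here the dimension is $\log_2n$, and those factors exceed $n$. The general bound for convex hulls [20] gives $\sqrt{n\log n}$. Zhang [27] expresses the Gaussian minimax risk of any absolutely convex hull of finitely many vectors through its Kolmogorov widths, up to a logarithmic factor. Learning algorithms for coverage functions, that is, unnormalized plausibility functions, are given in [9]. Our upper bound rests on estimating the relevant widths, and our lower bound on a different argument, which loses no logarithm. To our knowledge, neither exponent has appeared in the published literature.

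Section 2 fixes the notation and recalls some standard tools. Section 3 treats the correction of a noisy belief assessment, and Section 4 the special cases of probability and necessity measures. Section 5 deals with general proper scoring rules.

## 2 Preliminaries

Let $\Omega=\{\omega_1,\dots,\omega_m\}$ and $n=2^m$. A finite family of events in an arbitrary space reduces to this setting by taking its atoms as states. An *assessment* on $\mathcal E\subseteq\mathcal P(\Omega)$ is a vector of $[0,1]^{\mathcal E}$. Norms and inner products are Euclidean, and $\Pi_V$ is the orthogonal projection onto a subspace $V$.

For $B\subseteq\Omega$, let $e^B(A)=1$ if $B\subseteq A$, and $e^B(A)=0$ otherwise. The set of *belief functions* is
$$\mathbf B=\operatorname{conv}\{e^B:B\neq\emptyset\}.$$
The weights in $b=\sum_B\mu(B)e^B$ form the *Möbius inverse* of $b$, and the sets of positive weight are its *focal elements*. The set $\mathbf P$ of *probability measures* consists of the belief functions whose focal elements are singletons. The set $\mathbf N$ of *necessity measures* consists of those whose focal elements lie in a chain $D_1\subset\dots\subset D_m$ with $|D_j|=j$.

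An assessment is *coherent*, *coherent-P* or *coherent-N* if it is the restriction of an element of $\mathbf B$, $\mathbf P$ or $\mathbf N$. As in [18], the *Brier corrections* $d^*$, $d^{**}$ and $d^{***}$ of an assessment $d$ are its nearest points in these three classes. Ties in the last one are broken by any measurable rule.

The Brier penalty of an assessment $x$, when the information $B$ is acquired, is $\|e^B-x\|^2$. If $b$ has Möbius inverse $\mu$, then
$$\sum_B\mu(B)\left(\|e^B-x\|^2-\|e^B-b\|^2\right)=\|x-b\|^2 .$$
For this reason we call $\|x-b\|^2$ the *excess penalty* of $x$.

All statements are meant for sufficiently large $m$. The letters $c,C$ denote positive constants independent of $m$, which may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$, and $h$ for the binary entropy in natural units. We use four standard facts.

**(F1)** Let $\xi$ have independent, centred, sub-Gaussian coordinates with variance proxy $\sigma^2$. Then $\mathbb E\|\Pi_V\xi\|^2\le\sigma^2\dim V$. Moreover, for $L\ge2$ vectors $v_i$ of norm at most $t$,
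$$\Big(\mathbb E\max_i|\langle\xi,v_i\rangle|^4\Big)^{1/4}\le C\sigma t\sqrt{\ln L}\qquad\text{(see [24]).}$$

**(F2)** (Sudakov; see [24].) If $g$ is a standard Gaussian vector and the points of a finite set $S$ have mutual distances at least $\varepsilon$, then $\varepsilon\sqrt{\ln|S|}\le C\,\mathbb E\max_{x\in S}\langle g,x\rangle$.

**(F3)** (Fano; see [23].) Let $b_1,\dots,b_L$, with $L\ge16$, have mutual squared distances at least $D$. Suppose that the corresponding laws of an observation $d$ have mutual Kullback-Leibler divergences at most $\frac14\ln L$. Then $\max_i\mathbb E_i\|T(d)-b_i\|^2\ge D/8$ for every map $T$.

**(F4)** Let $g$ be standard Gaussian in $\mathbb R^\nu$. Suppose that every conditional law of $d$ given $g$ has divergence at most $K$ from one of $L$ fixed laws. Then the mutual information $I$ of $g$ and $d$ is at most $K+\ln L$ [26]. Moreover, $\mathbb E\|\hat g(d)-g\|^2\ge\nu e^{-2I/\nu}$ for every map $\hat g$ [4].

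## 3 Correction of a noisy belief assessment

We first specify how the errors arise.

**Definition 1.** A **report of precision $r$** of an assessment $b$ is a random assessment
$$d(A)=\frac1r\sum_{i=1}^rY_{A,i},\qquad A\in\mathcal E,$$
where all the $Y_{A,i}$ are independent, take values in $[0,1]$, and have mean $b(A)$. The report is **binary** if they take values in $\{0,1\}$.

A binary report arises when each event $A$ is examined in its own $r$ trials, and one records whether the information acquired implies $A$. By Hoeffding's lemma, (F1) applies to the error $\xi=d-b$ with $\sigma^2=1/(4r)$. The divergence between the binary reports of $b$ and $b'$ is at most
$$r\sum_{A:\,b(A)\ne b'(A)}\frac{(b(A)-b'(A))^2}{b'(A)(1-b'(A))}.\tag{1}$$

Without correction, the expected excess penalty is at most $n/(4r)$. This order is attained on $\mathcal P(\Omega)$ by the binary report of $\frac12(e^{\{\omega_1\}}+e^\Omega)$.

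To describe what the correction achieves, put $z_0=(1,1)^T$ and $z_1=(0,1)^T$. Under the identification $\mathbb R^{\mathcal P(\Omega)}=(\mathbb R^2)^{\otimes m}$ we have $e^B=\bigotimes_\omega z_{\mathbf 1_B(\omega)}$. For $t\in[0,1]$ and $x\in(0,1]$, let
$$M_t=(1-t)z_0z_0^T+tz_1z_1^T=\begin{pmatrix}1-t&1-t\\1-t&1\end{pmatrix},\qquad\Lambda(x)=\max_{0\le t\le1}\operatorname{tr}M_t^{\,x}.$$
The eigenvalues of $M_t$ are $\frac12\big(2-t\pm\sqrt{4-8t+5t^2}\big)$. They are distinct, and their product is $t(1-t)$.

**Definition 2.** For $\alpha\in[0,2)$, the **correction exponents** are
$$\kappa=\min_{0<x\le1}\frac{\alpha x+\log_2\Lambda(x)}{1+x},\qquad\gamma=\frac{2q-1}{2q+2},\tag{2}$$
where $q$ is the minimizer.

Lemma 1 below shows that $q$ exists and is unique, and that $\alpha/2\le\kappa<1$. For $\alpha=0$, numerical evaluation gives
$$q\approx0.671,\qquad\kappa\approx0.429,\qquad\gamma\approx0.10 .$$
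These decimals are not used in the proofs. The choice $x=1/2$ already gives $\kappa\le\frac23\log_2\frac{1+\sqrt5}2<0.463$.

**Theorem 1.** *Fix $\alpha\in[0,2)$ and precisions $r=r_m\asymp n^\alpha$, and let $k=n^\kappa m^\gamma$. The following statements hold:*

*(i) for every $\mathcal E\subseteq\mathcal P(\Omega)$, every coherent $b$ on $\mathcal E$ and every report $d$ of $b$ of precision $r$,*
$$\mathbb E\|d^*-b\|^2\le Ck/r;$$

*(ii) for $\mathcal E=\mathcal P(\Omega)$ and every map $T:[0,1]^{\mathcal E}\to\mathbb R^{\mathcal E}$, there is $b\in\mathbf B$ whose binary report of precision $r$ satisfies*
$$\mathbb E\|T(d)-b\|^2\ge ck/r.$$

*The constants depend only on $\alpha$ and on the constants in $r\asymp n^\alpha$.*

The proof needs three lemmas. The first one extracts what we need from the optimality conditions in (2).

**Lemma 1.** *The minimum in (2) is attained at a unique point $q$. We have $0<q<1$ and $\alpha/2\le\kappa<1$. The maximum $\Lambda=\Lambda(q)$ is attained at a unique $\beta\in(0,1)$. Let $\lambda_1>\lambda_2>0$ be the eigenvalues of $M=M_\beta$, and let $\theta=\lambda_2^q/\Lambda$. Then:*

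*(i) $(1-\theta)\ln\lambda_1+\theta\ln\lambda_2=(\kappa-\alpha)\ln2$ and $h(\theta)=\kappa\ln2$;*

*(ii) $y_i=\Lambda^{-1/2}M^{(q-1)/2}z_i$, for $i=0,1$, are unit vectors, and their squared components $\theta_0,\theta_1$ along the second eigenvector of $M$ are distinct and lie in $(0,1)$;*

*(iii) $h(\theta)<h(\beta)$.*

*Proof.* Let $F(x)$ be the ratio in (2). The larger eigenvalue of $M_t$ lies in $[1,2]$, and the determinant is at most $1/4$, with equality at $t=1/2$. Hence
$$2^{1-x}\le\Lambda(x)\le2^x+8^{-x}.$$
It follows that $F\ge\alpha/2$, and that $F(x)=1-(2-\alpha)x+O(x^2)$ as $x\to0$. Next, $\Lambda(1)=2$, while
$$\Lambda(1/2)^2=\max_t\big(2-t+2\sqrt{t(1-t)}\big)=\tfrac{3+\sqrt5}2 .$$
This gives $F(1/2)<F(1)$. So the minimum is attained in $(0,1)$ and is smaller than $1$.

For $x\in(0,1)$, the function $t\mapsto\operatorname{tr}M_t^x$ is concave [2]. It is analytic on $(0,1)$ and has infinite inward slope at both endpoints. It therefore has a unique maximizer, which is interior. For interior $t$, the function $x\mapsto\ln\operatorname{tr}M_t^x$ is strictly convex. Thus $\ln\Lambda(x)$ is strictly convex on $(0,1)$, and $q$ is unique.

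*(i)* Since the maximizer is unique, Danskin's theorem [6] shows that $\ln\Lambda(x)$ is differentiable at $q$, with derivative $\ell=(1-\theta)\ln\lambda_1+\theta\ln\lambda_2$. The equation $F'(q)=0$ is the first identity. The second follows from $h(\theta)=\ln\Lambda-q\ell$ and $\log_2\Lambda=(1+q)\kappa-\alpha q$.

*(ii) and (iii)* In an orthonormal eigenbasis of $M$,
$$(1-\beta)y_0y_0^T+\beta y_1y_1^T=M^q/\Lambda=\operatorname{diag}(1-\theta,\theta).\tag{3}$$
Stationarity at $\beta$ gives $z_0^TM^{q-1}z_0=z_1^TM^{q-1}z_1$. Taking traces in (3), we get $\|y_0\|=\|y_1\|=1$.

The vectors $y_0,y_1$ are not parallel, because $z_0,z_1$ are not. They are not orthogonal either. Indeed, $s\mapsto z_0^TM^sz_1$ is a non-zero combination of two exponentials, so it has at most one zero, and it vanishes at $s=-1$. Taking determinants in (3) now gives
$$\theta(1-\theta)=\beta(1-\beta)\big(1-\langle y_0,y_1\rangle^2\big)<\beta(1-\beta),$$
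which proves (iii).

The off-diagonal entry of (3) gives
$$(1-\beta)^2\theta_0(1-\theta_0)=\beta^2\theta_1(1-\theta_1).$$
If both sides vanished, $y_0$ and $y_1$ would be parallel or orthogonal. So $\theta_0,\theta_1\in(0,1)$, and it remains to exclude $\beta=1/2$. At $t=1/2$ the determinant of $M_t$ is stationary and its trace is not. The logarithmic derivatives of the two eigenvalues are then opposite and non-zero. As the eigenvalues are distinct, $\operatorname{tr}M_t^q$ is not stationary there. $\square$

We now pass to tensor powers. The reduction to one factor is modelled on the treatment of factorization norms in [14], and the spectral truncation on the typical subspaces of [21]. Set
$$\tau=\frac{k}{mn^\alpha}\asymp\frac k{mr},\qquad\mathbf K=\operatorname{conv}\big(\{0\}\cup\{e^B:B\subseteq\Omega\}\big).$$
The exponent $\gamma$ has been chosen so that
$$\Lambda^m=\sqrt m\,k\,\tau^q .\tag{4}$$

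**Lemma 2.** *For every $u>0$ there is a subspace $V_u$ such that*
$$\dim V_u\le Cku^{-q},\qquad\operatorname{dist}(e^B,V_u)^2\le Cu^{1-q}\frac{k^2}{mr}\quad\text{for every }B\subseteq\Omega,$$
*with $C$ independent of $u$. Moreover, $\mathbf K$ is covered by at most $e^{Ck}$ balls of radius $\sqrt{k/r}$ centred in $\mathbf K$.*

*Proof.* The matrix $M^{\otimes m}$ has eigenvalues $\tau_j=\lambda_1^{m-j}\lambda_2^j$, with eigenspaces $H_j$ of dimension $\binom mj$. Write $\Pi_j=\Pi_{H_j}$. By (4),
$$\binom mj=\sqrt m\,k\,(\tau/\tau_j)^q\,\Pr\{\operatorname{Bin}(m,\theta)=j\}\le Ck(\tau/\tau_j)^q.\tag{5}$$
With $y^B=\bigotimes_\omega y_{\mathbf 1_B(\omega)}$, we also have
$$\langle\Pi_je^B,\Pi_je^{B'}\rangle=\sqrt m\,k\tau\,(\tau_j/\tau)^{1-q}\,\langle\Pi_jy^B,\Pi_jy^{B'}\rangle.\tag{6}$$

Now $\|\Pi_jy^B\|^2$ is the probability of $j$ successes in $m$ independent trials, each with parameter $\theta_0$ or $\theta_1$. At least $m/2$ of the trials share the same parameter. Conditioning on the others bounds this probability by $C/\sqrt m$. Thus
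$$\|\Pi_je^B\|^2\le Ck\tau(\tau_j/\tau)^{1-q}.\tag{7}$$
Let $V_u$ be the sum of the $H_j$ with $\tau_j>u\tau$. Since $0<q<1$, summing the geometric series in (5) and (7) proves the first claim.

Let $\varepsilon=\sqrt{uk/r}$ and $x\in\mathbf K$, and let $g$ be standard Gaussian. Splitting $g$ along $V_u$ and $V_u^\perp$ and using (F1), we obtain
$$\mathbb E\sup_{y\in\mathbf K,\ \|y-x\|\le\varepsilon}\langle g,y-x\rangle\le\varepsilon\sqrt{\dim V_u}+C\sqrt m\max_B\operatorname{dist}(e^B,V_u)\le C\varepsilon\sqrt{ku^{-q}}.$$
By (F2), the part of $\mathbf K$ within distance $\varepsilon$ of $x$ is covered by $\exp(Cku^{-q})$ balls of radius $\varepsilon/2$ centred in $\mathbf K$. Start from a radius exceeding the diameter of $\mathbf K$, and apply this with $u=4^i$ for decreasing $i\ge1$. The second claim follows because $\sum_i4^{-iq}<\infty$. $\square$

The next lemma is the core of the lower bound. It says that a projection of $\mathbf K$, of dimension about $k$, almost contains a Gaussian cloud as wide as the noise.

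**Lemma 3.** *There are a subspace $H$ of dimension $\nu\asymp k$, a vector $a_0\in H$, a number $\sigma\asymp r^{-1/2}$ and a measurable map $a:H\to\mathbf K$ such that, for $g$ standard Gaussian on $H$,*
$$\mathbb E\|\Pi_Ha(g)-a_0-\sigma g\|^2=o(k/r).$$

*Proof.* By Lemma 1(i), there is an index $j=\theta m+O(\ln m)$ with $\tau_j\asymp\tau$. For this index the binomial probability in (5) has order $m^{-1/2}$. So $H=H_j$ has dimension $\nu\asymp k$. Put
$$\pi(B)=\beta^{|B|}(1-\beta)^{m-|B|},\qquad x^B=\frac{\Pi_He^B}{\sqrt{\nu\tau_j}},\qquad\Gamma_{BB'}=\langle x^B,x^{B'}\rangle.$$
Since $\sum_B\pi(B)e^B(e^B)^T=M^{\otimes m}$, we have
$$\sum_B\pi(B)x^B(x^B)^T=\frac{I_H}\nu,\qquad\sum_{B,B'}\pi(B)\pi(B')\Gamma_{BB'}^2=\frac1\nu.\tag{8}$$

Let $\chi=\sqrt{(1-\theta_0)(1-\theta_1)}+\sqrt{\theta_0\theta_1}$, which is less than $1$ by Lemma 1(ii). Expanding in the tensor eigenbasis and taking absolute values gives $|\langle\Pi_jy^B,\Pi_jy^{B'}\rangle|\le\chi^{|B\triangle B'|}$. By (6) and (7), there is a constant $C_0$ such that
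$$|\Gamma_{BB'}|\le C_0\min\big\{1,\sqrt m\,\chi^{|B\triangle B'|}\big\}.\tag{9}$$

Let $4\delta=h(\beta)-h(\theta)$, which is positive by Lemma 1(iii), and set
$$\mathcal T=\{B:\pi(B)\le e^{-m(h(\beta)-\delta)}\},\qquad\eta^2=\delta m/C_0 .$$
The law of large numbers gives $\pi(\mathcal T)\to1$. Call a pair $B,B'\in\mathcal T$ *near* if $|B\triangle B'|\le\sqrt m$, and *far* otherwise. Since $\nu=e^{mh(\theta)+o(m)}$, the near pairs have $\pi\otimes\pi$-measure at most
$$(m+1)^{\sqrt m}e^{-m(h(\theta)+3\delta)}\le e^{-2\delta m}/\nu .$$
By (9), $\eta^2|\Gamma_{BB'}|\le\delta m$ for all pairs, and $\eta^2|\Gamma_{BB'}|=o(1)$ uniformly over the far pairs.

We tilt the weights $\pi$ in the direction of $g$. Let
$$f_B=\exp\big(\eta\langle g,x^B\rangle-\tfrac12\eta^2\|x^B\|^2\big),\qquad Z=\sum_{B\in\mathcal T}\pi(B)f_B,\qquad X=\sum_{B\in\mathcal T}\pi(B)f_Bx^B .$$
Then $\mathbb Ef_B=1$ and $\mathbb Ef_Bf_{B'}=e^{\eta^2\Gamma_{BB'}}$. Separating near and far pairs gives $\operatorname{Var}Z=o(1)$. As $\mathbb EZ\le1$, we get $\Pr\{Z>2\}=o(1)$.

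Write $f_B=1+\eta\langle g,x^B\rangle+R_B$, and let $x_0=\sum_{B\in\mathcal T}\pi(B)x^B$. By (8),
$$X=x_0+\frac\eta\nu g-\eta Sg+R,\qquad S=\sum_{B\notin\mathcal T}\pi(B)x^B(x^B)^T,\qquad R=\sum_{B\in\mathcal T}\pi(B)R_Bx^B .$$
We have $0\preceq S\preceq I_H/\nu$ and $\operatorname{tr}S\le C_0(1-\pi(\mathcal T))=o(1)$. Hence $\mathbb E\|Sg\|^2=\operatorname{tr}S^2=o(1/\nu)$. Moreover,
$$\mathbb E\|R\|^2=\sum_{B,B'\in\mathcal T}\pi(B)\pi(B')\,\Gamma_{BB'}\big(e^{\eta^2\Gamma_{BB'}}-1-\eta^2\Gamma_{BB'}\big).$$
The near pairs contribute at most $C_0e^{-\delta m}/\nu$. For a far pair, the factor multiplying $\pi(B)\pi(B')$ is at most $\eta^4|\Gamma_{BB'}|^3=o(\eta^2)\Gamma_{BB'}^2$. By (8), the far pairs contribute $o(\eta^2/\nu)$. Therefore
$$\mathbb E\Big\|X-x_0-\frac\eta\nu g\Big\|^2=o(\eta^2/\nu).\tag{10}$$

Define $a(g)=\frac12\sum_{B\in\mathcal T}\pi(B)f_Be^B$ if $Z\le2$, and $a(g)=\frac12\sum_{B\in\mathcal T}\pi(B)e^B$ otherwise. In both cases $a(g)\in\mathbf K$. Take
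$$a_0=\tfrac12\sqrt{\nu\tau_j}\,x_0,\qquad\sigma=\tfrac12\eta\sqrt{\tau_j/\nu},$$
so that $\sigma^2\asymp m\tau/k\asymp1/r$. By (10), the event $\{Z\le2\}$ contributes $o(\sigma^2\nu)$ to the expectation in the statement. Its complement contributes $\sigma^2\,\mathbb E[\|g\|^2\mathbf 1_{Z>2}]$, which is $o(\sigma^2\nu)$ by the Cauchy-Schwarz inequality. $\square$

*Proof of Theorem 1.* *(i)* We use the subspace argument of [5, 27]. Let $\Delta=d^*-b$. Since $d^*$ is the projection onto a convex set containing $b$,
$$\|\Delta\|^2\le\langle\xi,\Delta\rangle.\tag{11}$$
Let $V$ be the restriction of $V_1$ to the coordinates in $\mathcal E$. Restriction increases neither dimensions nor distances. With $Q=I-\Pi_V$, inequality (11) gives
$$\|\Delta\|^2\le\tfrac12\|\Pi_V\xi\|^2+\tfrac12\|\Delta\|^2+\max_B\langle\xi,Qe^B\rangle-\langle\xi,Qb\rangle .$$
The last term has mean zero. By (F1) and Lemma 2,
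$$\mathbb E\|\Delta\|^2\le C\frac kr+C\sqrt{\frac mr}\,\frac k{\sqrt{mr}}\le C\frac kr.$$

*(ii)* The orders of $k$ and $r$ do not change when one state is added, so we may work on $\Omega'=\Omega\cup\{\omega_0\}$. Let $a=\sum_B\mu(B)e^B\in\mathbf K$, with $\mu\ge0$ and $\sum_B\mu(B)\le1$. Put mass $1/3$ on $\{\omega_0\}$, add mass $\mu(B)/3$ on each $B\cup\{\omega_0\}$, and put the remainder on $\Omega'$. The resulting belief function $b_a$ vanishes on the events not containing $\omega_0$, and
$$b_a(A\cup\{\omega_0\})=\frac{1+a(A)}3\in\Big[\frac13,\frac23\Big]\qquad\text{for }A\subsetneq\Omega.$$
By (1), the divergence between the binary reports of $b_a$ and $b_{a'}$ is at most $\frac r2\|a-a'\|^2$.

Draw $g$ as in Lemma 3, and let $d$ be the binary report of $b_{a(g)}$. By the covering in Lemma 2 and by (F4), the mutual information of $g$ and $d$ is at most $Ck$. Since $\nu\asymp k$, every map $\hat g$ satisfies $\mathbb E\|\hat g(d)-g\|^2\ge ck$.

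Given $T$, set $\hat a(A)=3\,T(d)(A\cup\{\omega_0\})-1$ for $A\subsetneq\Omega$, and $\hat a(\Omega)=0$. Take $\hat g=(\Pi_H\hat a-a_0)/\sigma$. By Lemma 3,
$$c\frac kr\le\sigma^2\,\mathbb E\|\hat g-g\|^2\le2\,\mathbb E\|\Pi_H(\hat a-a(g))\|^2+o(k/r).$$
The coordinate $\Omega$ of $\hat a-a(g)$ has modulus at most $1$ and enters the right-hand side only through the direction $\Pi_He^\Omega$. To discard it, let $H'=H\cap(e^\Omega)^\perp$, which has dimension at least $\nu-1$. The vector $\Pi_{H'}g$ is standard Gaussian on $H'$, and its mutual information with $d$ is still at most $Ck$. The same chain of inequalities, projected onto $H'$, therefore gives
$$c\frac kr\le2\,\mathbb E\|\Pi_{H'}(\hat a-a(g))\|^2+o(k/r)\le18\,\mathbb E\|T(d)-b_{a(g)}\|^2+o(k/r).$$
So the claim holds for at least one value of $g$. $\square$

By Theorem 1, the correction divides the worst-case excess penalty by $n^{1-\kappa+o(1)}$. This exponent is positive for every $\alpha<2$, and it tends to zero as $\alpha\to2$.

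No such gain is available from a weaker order of monotonicity. Recall from [3, 10] that a set function $v$ is monotone and $l$-monotone if and only if
$$\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}v(A\cup S')\ge0\qquad\text{whenever }A\cap S=\emptyset,\ 1\le|S|\le l.\tag{12}$$

**Proposition 1.** *Let $\mathcal E=\mathcal P(\Omega)$ and $2\le l=o(m)$. For every map $T$ there is a normalized $l$-monotone capacity $v$ whose binary report of precision $1$ satisfies $\mathbb E\|T(d)-v\|^2\ge n^{1-o(1)}$.*

*Proof.* For $v_0(A)=\binom{|A|}l/\binom ml$, the sum in (12) equals $\binom{|A|}{l-|S|}/\binom ml$. Let $\varepsilon=2^{-l}/\binom ml=n^{-o(1)}$. Add independent uniform signs $\pm\varepsilon$ to the values $v_0(A)$ with $l\le|A|<m$.

A sum in (12) that involves a modified value has $|A|+|S|\ge l$. It was thus at least $2^l\varepsilon$, and it remains non-negative. The two possible laws of each modified $d(A)$ are at total variation distance $2\varepsilon\le1/2$, and the other coordinates carry no information on its sign. Hence the Bayes risk is at least $\varepsilon^2/2$ on each of at least $n/2-1$ events. $\square$

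## 4 Special cases

From now on, $\mathcal E=\mathcal P(\Omega)$ and all reports have precision $1$. Let $\rho=2^{-1/2}$ and $\bar e^B=e^B/\|e^B\|$. Then
$$\|e^B\|^2=2^{m-|B|},\qquad\langle\bar e^B,\bar e^{B'}\rangle=\rho^{|B\triangle B'|}.$$
Both special cases use the following lemma, which is a dual certificate argument of the kind familiar in sparse regression (see, e.g., [1]).

**Lemma 4.** *Let the focal elements of $b\in\mathbf B$ belong to a family $\mathcal S$. Suppose that a vector $w$ and a real number $w_*$ satisfy*
$$\langle w,e^B\rangle=w_*\ \text{ for }B\in\mathcal S,\qquad\langle w,e^B\rangle\ge w_*+\|e^B\|\ \text{ for }\emptyset\ne B\notin\mathcal S.$$
*Then, for every report of $b$, there is a random variable $Y\ge0$ with $\mathbb EY^2\le C(|\mathcal S|+m\|w\|^2)$ such that $\Delta=d^*-b$ satisfies $\langle\xi,\Delta\rangle\le Y\|\Delta\|$. In particular, $\|\Delta\|\le Y$.*

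*Proof.* Let $\mu$ be the Möbius inverse of $d^*$. Then
$$\sum_{B\notin\mathcal S}\mu(B)\|e^B\|\le\langle w,\Delta\rangle\le\|w\|\,\|\Delta\|.$$
Let $V$ be the span of $\{e^B:B\in\mathcal S\}$, and let $Q=I-\Pi_V$. Since $Q\Delta=\sum_{B\notin\mathcal S}\mu(B)\|e^B\|Q\bar e^B$, we can take
$$Y=\|\Pi_V\xi\|+\|w\|\max_B|\langle\xi,Q\bar e^B\rangle|.$$
Now apply (F1) and (11). $\square$

### 4.1 Probability measures

For a probabilistic agent, the corrections in $\mathbf P$ and in $\mathbf B$ have the same worst-case order.

**Theorem 2.** *The following statements hold:*

*(i) every report of every $b\in\mathbf P$ satisfies $\mathbb E\|d^{**}-b\|^2\le m/4$ and $\mathbb E\|d^*-b\|^2\le Cm$;*

*(ii) for every map $T$, there is $b\in\mathbf P$ whose binary report satisfies $\mathbb E\|T(d)-b\|^2\ge cm$.*

*Proof.* *(i)* The span $V$ of $\mathbf P$ has dimension $m$. The analogue of (11) gives $\|d^{**}-b\|\le\|\Pi_V\xi\|$, which proves the first bound.

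For the second, let $\mathcal S$ be the family of singletons and let $w=-2e^\emptyset/\sqrt n$. Then $\|w\|=2$ and $\langle w,e^B\rangle=-2^{1-|B|}\sqrt n$. For $|B|\ge2$, this exceeds $w_*=-\sqrt n$ by at least $\sqrt n/2\ge\|e^B\|$. So Lemma 4 applies.

*(ii)* Let $l=\lfloor m/2\rfloor$. For $\epsilon\in\{0,1\}^l$, modify the uniform probability by moving mass $c_1\epsilon_i/\sqrt n$ from $\omega_{2i}$ to $\omega_{2i-1}$, for each $i$. By the Varshamov-Gilbert bound [23], there are at least $2^{l/8}$ vectors $\epsilon$ at mutual Hamming distance at least $l/8$.

The difference $t$ of two such probabilities has total mass zero, and $|t|^2=\sum_\omega t(\{\omega\})^2$ has order $c_1^2m/n$. We have $\sum_At(A)^2=n|t|^2/4$. The mean of $t(A)^2$ over $|A|=j$ is $|t|^2j(m-j)/(m(m-1))$, while the corresponding denominators in (1) are at least $j(m-j)/(4m^2)$. So the divergences are at most $8n|t|^2$. For a small constant $c_1$, the claim follows from (F3). $\square$

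### 4.2 Necessity measures

For a consonant agent, the two corrections behave very differently. Put
$$W=\Big(\frac2{1+\rho}\Big)^m=(4-2\sqrt2)^m=n^{0.228\ldots}.$$

**Theorem 3.** *The following statements hold:*

*(i) every report of every $b\in\mathbf N$ satisfies $\mathbb E\|d^{***}-b\|^2\le Cm\ln m$;*

*(ii) for every map $T$, there is $b\in\mathbf N$ whose binary report satisfies $\mathbb E\|T(d)-b\|^2\ge cm\ln m$;*

*(iii) every report of every $b\in\mathbf N$ satisfies $\mathbb E\|d^*-b\|^2\le CmW$;*

*(iv) the binary report of $b=\frac12(e^{\{\omega_1\}}+e^\Omega)\in\mathbf N$ satisfies $\mathbb E\|d^*-b\|^2\ge cmW$.*

*Proof.* *(i)* The vector $\Delta=d^{***}-b$ satisfies $\|\Delta\|^2\le2\langle\xi,\Delta\rangle$. It lies in one of $m!$ fixed subspaces of dimension at most $m+1$. Take a $\frac12$-net of size at most $5^{m+1}$ in the unit sphere of each. Then $\|\Delta\|\le4\max_v|\langle\xi,v\rangle|$, where $v$ ranges over the union of the nets. Now apply (F1).

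*(ii)* Let $l=\lfloor m/2\rfloor-1$. A word of $l$ distinct letters from $\Omega\setminus\{\omega_1\}$ determines a chain $\{\omega_1\}=D_1\subset\dots\subset D_{l+1}$, by adding one letter at a time. There are at least $(m/2)^l$ such words, and a Hamming ball of radius $l/2$ contains at most $2^lm^{l/2}$ of them. So we can select $L\ge(\sqrt m/4)^l$ words at mutual distance greater than $l/2$. Any two of the corresponding chains differ in at least $l/4$ of their sets.

Let $t^2=c_1\ln m$. For each chain, put mass $1/3$ on $D_1$, mass $t/\|e^{D_j}\|$ on $D_j$ for $2\le j\le l+1$, and the remainder on $\Omega$. The intermediate masses have sum $o(1)$, so all values other than $0$ and $1$ lie in $[1/3,2/3]$. Two of these necessity measures satisfy
$$\|b-b'\|^2=2t^2\sum_{i,j=2}^{l+1}\big(\rho^{|i-j|}-\rho^{|D_i\triangle D'_j|}\big).$$
Every summand is non-negative, and it is at least $1/2$ when $i=j$ and $D_j\neq D_j'$. Hence $t^2l/4\le\|b-b'\|^2\le12t^2l$. For a small constant $c_1$, the claim follows from (1) and (F3).

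*(iii)* Let $\mathcal S=\{D_1,\dots,D_m\}$ be a maximal chain containing the focal elements of $b$. The vector $w_0=(1+\rho)^{-m}\sum_{B\subseteq\Omega}\bar e^B$ satisfies $\langle w_0,\bar e^B\rangle=1$ for all $B$, and $\|w_0\|^2=W$. Set
$$p_1=p_m=\frac1{1+\rho},\qquad p_j=\frac{1-\rho}{1+\rho}\quad\text{for }1<j<m.$$
Summing geometric series gives $\sum_jp_j\rho^{|i-j|}=1$ for $i=1,\dots,m$. So $w_1=w_0-\sum_jp_j\bar e^{D_j}$ is orthogonal to every $e^{D_i}$, and consequently $\|w_1\|\le\|w_0\|$.

Let $B\notin\mathcal S$ have cardinality $i\ge1$. Then $|B\triangle D_j|\ge|i-j|$ for all $j$, and $|B\triangle D_i|\ge2$. Therefore
$$\langle w_1,\bar e^B\rangle=\sum_jp_j\big(\rho^{|i-j|}-\rho^{|B\triangle D_j|}\big)\ge\frac{p_i}2>\frac1{12}.$$
Lemma 4, with $w=12w_1$ and $w_*=0$, gives $\mathbb E\|d^*-b\|^2\le\mathbb EY^2\le CmW$.

*(iv)* Here $\xi(A)$ is uniform on $\{-1/2,1/2\}$ if $\omega_1\in A\ne\Omega$, and it is zero otherwise. Let $\mathcal T=\{B:\omega_1\in B,\ |B|\le0.51m\}$. Then $|\mathcal T|\ge n/4$, and $\|e^B\|\ge n^{0.245}$ for $B\in\mathcal T$. With $\eta=\sqrt m/2$, set
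$$f_B=\prod_A\big(1+2\eta\,\xi(A)\bar e^B(A)\big)>0,\qquad Z=\frac1n\sum_{B\in\mathcal T}f_B,\qquad v=\frac1n\sum_{B\in\mathcal T}f_B\bar e^B .$$
By independence,
$$\mathbb Ef_B=1,\qquad\mathbb E\big[f_B\langle\xi,\bar e^B\rangle\big]=\frac\eta2\big(1-\|e^B\|^{-2}\big),\qquad\mathbb Ef_Bf_{B'}\le\exp\big(\eta^2\rho^{|B\triangle B'|}\big).$$
In particular, $\mathbb E\langle\xi,v\rangle\ge\eta/16$.

The pairs with $|B\triangle B'|\le2\log_2m$ contribute at most $e^{m/4+o(m)}/n=o(1/W)$ to $\mathbb EZ^2$ and to $\mathbb E\|v\|^2$. For the other pairs, $\mathbb Ef_Bf_{B'}\le e^{1/4}$. Since $n^{-2}\sum_{B,B'\subseteq\Omega}\rho^{|B\triangle B'|}=1/W$, we obtain
$$\mathbb EZ^2\le2,\qquad\mathbb E\|v\|^2\le2/W.$$

Let $t=\eta W/64$, and let $G$ be the event $\{t\,v(\Omega)\le1/2\}$. Since $\mathbb E[t\,v(\Omega)]\le tn^{-0.245}=o(1)$, we have $\Pr(G)\to1$. On $G$ put $x=b+t(v-v(\Omega)e^\Omega)$, and otherwise put $x=b$. In both cases $x\in\mathbf B$.

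We have $|\langle\xi,v\rangle|\le Z\max_B|\langle\xi,\bar e^B\rangle|$. So Hölder's inequality and (F1) give $\mathbb E[|\langle\xi,v\rangle|\mathbf 1_{G^c}]=o(\eta)$. Let $\Delta=d^*-b$. From $\|d-d^*\|\le\|d-x\|$ we deduce
$$2\,\mathbb E\langle\xi,\Delta\rangle\ge2\,\mathbb E\langle\xi,x-b\rangle-\mathbb E\|x-b\|^2\ge t\eta\Big(\frac18-o(1)\Big)-\frac{2t^2}W\ge cmW.$$
On the other hand, $\langle\xi,\Delta\rangle\le Y\|\Delta\|$, with $\mathbb EY^2\le CmW$ as in (iii). The Cauchy-Schwarz inequality yields $\mathbb E\|\Delta\|^2\ge cmW$. $\square$

## 5 Proper scoring rules and removal of noise

Following [18, 19], a *bounded proper scoring rule* is a function $s:\{0,1\}\times[0,1]\to[0,\infty)$, continuous in the second variable, such that
$$s(p,x)=p\,s(1,x)+(1-p)s(0,x)$$
is uniquely minimized at $x=p$, for every $p\in[0,1]$. Its Bregman divergence and the corresponding correction are
$$d_s(u,x)=\sum_A\big[s(u(A),x(A))-s(u(A),u(A))\big],\qquad d^{\,s}=\arg\min_{u\in\mathbf B}d_s(u,d).$$
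This order of the arguments is the one that guarantees a uniformly smaller $s$-penalty [19].

It is known that minimizing a Bregman divergence in its first argument produces quasi-arithmetic means rather than ordinary ones [16]. For our problem this has the following consequence, where $\kappa$ and $\gamma$ are the exponents for $\alpha=0$.

**Theorem 4.** *Let $s$ be a bounded proper scoring rule. Let $R_s(m)$ be the supremum of $\mathbb E\|d^{\,s}-b\|^2$ over all $b\in\mathbf B$ and all their reports of precision $1$ on $\mathcal P(\Omega)$. The following statements are equivalent:*

*(i) $s(i,x)=a(i-x)^2+a_i$ for some constants $a>0$, $a_0$ and $a_1$;*

*(ii) $R_s(m)\asymp n^\kappa m^\gamma$;*

*(iii) $\liminf_{m\to\infty}R_s(m)/n=0$.*

*Proof.* *(i) $\Longrightarrow$ (ii)* We have $d_s(u,x)=a\|u-x\|^2$, so $d^{\,s}=d^*$ and Theorem 1 applies.

*(ii) $\Longrightarrow$ (iii)* This follows from $\kappa<1$.

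*(iii) $\Longrightarrow$ (i)* Let $\psi(x)=s(0,x)-s(1,x)$, which is continuous. Adding the inequalities $s(p,p)<s(p,x)$ and $s(x,x)<s(x,p)$, for $x\ne p$, shows that $\psi$ is strictly increasing. The convex function $-s(u,u)=\max_x\{u\psi(x)-s(0,x)\}$ has derivative $\psi$. Hence
$$s(u,x)-s(u,u)=\int_x^u\big(\psi(t)-\psi(x)\big)\,dt.\tag{13}$$
If $\psi$ is affine, taking $u=0$ and $u=1$ in (13) gives (i).

Otherwise there are distinct $p,p'\in(0,1)$ such that $p\,\psi(1)+(1-p)\psi(0)=\psi(p')$. Let
$$b=p\,e^{\{\omega_1\}}+(1-p)e^\Omega,\qquad b'=p'e^{\{\omega_1\}}+(1-p')e^\Omega,$$
and let $d$ be the binary report of $b$. The variables $\zeta(A)=\psi(d(A))-\psi(b'(A))$ are independent, bounded and centred. Moreover, $d_s(u,d)-d_s(u,b')+\langle\zeta,u\rangle$ does not depend on $u$. Comparing the minimizer $d^{\,s}$ with $b'$ and using (F1), we get
$$\mathbb E\,d_s(d^{\,s},b')\le\mathbb E\langle\zeta,d^{\,s}-b'\rangle\le\mathbb E\max_B\langle\zeta,e^B\rangle\le C\sqrt{nm}.$$

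The function in (13) is continuous on $[0,1]^2$ and positive off the diagonal. So, for every $\varepsilon>0$, there is $C_\varepsilon$ such that $(u-x)^2\le\varepsilon+C_\varepsilon(s(u,x)-s(u,u))$. It follows that $\mathbb E\|d^{\,s}-b'\|^2=o(n)$, and therefore
$$\mathbb E\|d^{\,s}-b\|^2=\tfrac12(p-p')^2n+o(n).\tag{14}$$
This contradicts (iii). $\square$

**Example 1.** Take $s(0,x)=2x^3$ and $s(1,x)=1-3x^2+2x^3$. The derivative of $s(p,x)$ in $x$ is $6x(x-p)$, so $s$ is a bounded proper scoring rule. Here $\psi(x)=3x^2-1$, which gives $p'=\sqrt p$.

Consider the necessity measure $b=\frac14e^{\{\omega_1\}}+\frac34e^\Omega$ and its binary report. By (14) and Theorem 3, the expected excess Brier penalties are as follows.

| Assessment | Expected excess penalty |
|---|---|
| uncorrected report $d$ | $3n/32+o(n)$ |
| correction $d^{\,s}$ | $n/32+o(n)$ |
| Brier correction $d^*$ | $O(n^{0.229})$ |
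| Brier correction $d^{***}$ | $O(\log n\log\log n)$ |

The correction $d^{\,s}$ is coherent and never increases the $s$-penalty. Nevertheless, on most events containing $\omega_1$ it returns a value close to $1/2$, while the agent's belief is $1/4$. $\blacklozenge$

## 6 Conclusions

We have measured the effect of the coherent corrections of [18] on assessments with independent and unbiased errors. On the whole algebra, each of the three Brier corrections is minimax optimal in its own class, up to a constant factor. For reports of precision $1$, the orders are $m$ for probability measures, $m\log m$ for necessity measures, and $2^{\kappa m}m^\gamma$ for belief functions.

The results also bear on the two choices left to the user of a correction, namely the class and the scoring rule. Ignoring additivity does not change the worst-case order, while ignoring consonance raises it to $m(4-2\sqrt2)^m$. Among bounded proper scoring rules, only the affine transforms of Brier's rule yield a Bregman correction whose worst-case error per event tends to zero.

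We have not determined the leading constants, and for a proper subfamily of the algebra we have proved only the upper bound. Dependent errors, which are to be expected in human judgements (see, e.g., [13]), are not covered by our model.
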